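# Comparator Complexity of Polynomial Circuits over Finite Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson and Zanasi showed that polynomial circuits over a finite commutative semiring express every function once a comparator is added. We study how many comparators this takes for functions of $m$ inputs, when arithmetic is free. Fields need none, and the Boolean semiring needs about $\log_2 m$. We prove that every other semiring needs at least $m\log_2\varphi-O(\log m)$, where $\varphi$ is the golden ratio, and that no finite set of other tests does better. This bound is attained, and we classify all semirings with leading constant below $1$. At the other extreme, the worst semirings with $q\ge5$ elements need $(q-3)m+O(\log m)$ comparators. Finally, we apply our methods to modular and saturating arithmetic.

## 1 Introduction

Polynomial circuits were proposed by Wilson and Zanasi [13] as a model class for learning with discrete values. They form a reverse derivative category [3], and so support backpropagation. Over a finite commutative semiring $S$ they become *functionally complete* after the addition of one generator, the comparator.

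The comparator is the only generator whose reverse derivative is a surrogate, the straight-through estimator, so one would like to use it sparingly. The completeness proof in [13] builds a lookup table. If comparisons between inputs and constants are shared, the table takes $qm$ comparators for $m$ inputs, where $q=|S|$. We determine how far this count can be reduced.

Earlier work might suggest a large reduction. Over the Boolean semiring, Markov's theorem [7] shows that logarithmically many comparators suffice. Kochergin and Mikhailovich obtained logarithmic bounds for other Boolean gates [5] and for many-valued logic with all monotone functions free [6]. These results belong to the study of bases with gates of zero weight [9]. We know of no earlier linear lower bound for comparators over finite semirings.

Our main result is that the logarithmic behaviour occurs for just one semiring. Outside fields and the Boolean semiring, the cost is linear in $m$, and this remains true for any finite set of additional generators. The least possible leading constant for comparators is $\log_2\varphi\approx0.694$. The constants between this value and $1$ form an explicit sequence increasing to $1$. We also show that the constant $q$ of the lookup table can be lowered to $q-3$ for every semiring with $q\ge5$ elements, and in general no further.

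*Synopsis.* Section 2 fixes the model. Section 3 gives two lower bound methods, and Section 4 turns communication protocols into circuits. The main theorems are proved in Section 5. Section 6 treats the semirings suggested for machine learning in [13].

## 2 Polynomial Circuits and Comparators

Throughout, $S$ is a finite commutative semiring with absorbing zero and $0\ne1$, and $q=|S|$. The Boolean semiring is written $\mathbb B$. Logarithms are in base $2$. Implicit constants may depend on $S$ and the available gates, but not on $m$.

A *circuit* is a term of the category $\mathsf{PolyCirc}^=_S$ of [13]. It is an acyclic network of constants, additions, multiplications and comparators, in which wires may be copied and discarded. The gate $\mathsf{compare}(x,y)$ returns $1$ if $x=y$ and $0$ otherwise.

**Definition 1.** The **comparator complexity** $c_S(m)$ is the least $k$ such that every function $S^m\to S$ is computed by a circuit with at most $k$ comparators.

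A **test** is any function $S^r\to\{0,1\}\subseteq S$. For a finite nonempty set $\Gamma$ of tests, we define $c_S^\Gamma(m)$ in the same way, with gates from $\Gamma$ in place of comparators. It is infinite if some function cannot be computed.

We fix some algebraic notation. Let $N=q!$, so that every $s^N$ lies in the set $E$ of multiplicative idempotents. Put
$$z=N\cdot1,\qquad T=z\sum_{s\in S}s .$$
Then $z+z=z$, and hence $z^2=z$. For all $s$ we have
$$zT=T,\qquad T+zs=T,\qquad T+T=T,\qquad T^2=T. \tag{1}$$
The last identity follows from the others, since $T^2=T(T+z)=zT^2+T=T$.

**Definition 2.** A semiring is **basic** if it is a finite field or $\mathbb B$. A **view** of $S$ is a surjective homomorphism $\pi:S\to K$ with $K$ basic. Views act on tuples coordinatewise.

The following facts are standard.

**Lemma 1.** *Every $S$ has a view. For each view $\pi$ there is $e\in S$ such that $\pi(s)\neq0$ if and only if $s^Ne=e$.*

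*Proof.* If $S$ is a ring, take the quotient by a maximal ideal. Otherwise, call an ideal $I$ *strong* if $a+b\in I$ implies $a,b\in I$. The elements with an additive inverse form a proper strong ideal, so there is a maximal proper strong ideal $I$.

For $a\notin I$, the set $\{s: s+u\in aS+I\text{ for some }u\}$ is a larger strong ideal, and therefore contains $1$. For $a,b\notin I$, multiplying the two resulting relations gives $1+u\in abS+I$ for some $u$. Hence $ab\notin I$, and the indicator of $S\setminus I$ is a view onto $\mathbb B$.

For the second claim take $e=\prod_{\pi(t)\ne0}t^N$. If $\pi(s)\ne0$, then $s^N$ is an idempotent factor of $e$. If $\pi(s)=0$, then $\pi(s^Ne)=0\ne\pi(e)$. ∎

## 3 Lower Bounds and Polynomial Functions

For nonempty $X\subseteq S^m$, let $P(X)$ be the number of functions $X\to S$ that are restrictions of polynomials over $S$. Both of our lower bounds use a large set $X$ on which $P(X)$ is small. The first is a Shannon-style counting argument.

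**Lemma 2.** *For every $\Gamma$, we have $c^\Gamma_S(m)\ge\log|X|-\log\log P(X)-O(1)$.*

*Proof.* Let $r$ be the largest arity in $\Gamma$. Order the $k$ tests of a circuit topologically. Once the outcomes of the earlier tests are fixed, the arguments of the next test are polynomials in the input. Once all outcomes are fixed, so is the output.

The function computed on $X$ is thus described by a binary tree of depth $k$. Each inner node carries a test and at most $r$ polynomial functions, and each leaf carries one polynomial function. There are at most $(|\Gamma|P(X)^{r+1})^{2^k}$ such trees. This number must be at least $2^{|X|}$ if all functions are to be computed. ∎

*Remark 1.* The bound also applies to approximation. If $0\le k\le\log|X|-\log\log P(X)-3\log m$, there are only $\exp(O(|X|/m^3))$ trees. Label $X$ by independent random bits. By Hoeffding's inequality, a given tree has accuracy at least $\frac12+\frac1m$ with probability at most $\exp(-2|X|/m^2)$. So for almost all labellings, no circuit with $k$ tests reaches this accuracy, whatever its size and parameter values.

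Suppose that views $\pi_1,\dots,\pi_r$ together separate the elements of $S$. A polynomial function on $X$ is then determined by the functions it induces on the sets $\pi_j(X)$. Therefore
$$\log P(X)=O\big(\max_j|\pi_j(X)|\big). \tag{2}$$

The second lower bound is specific to comparators. A *solution set* in $X$ is a set $\{x\in X:F(x)=G(x)\}$ with $F,G$ polynomials.

**Lemma 3.** *Fix $A\subseteq S$ and $\rho>0$. Suppose that $\log P(A^m)\le m^{O(1)}$, and that at least $\rho m$ solution sets are needed to cover all but exactly one point of $A^m$. Then $c_S(m)\ge\rho m-O(\log m)$.*

*Proof.* Let $k=c_S(m)$. We may assume $k\le\rho m$. Call a nonempty subset of $A^m$ a *cell* if its complement is a union of $k$ solution sets, some possibly empty.

Every $f:S^m\to S$ agrees with a polynomial on some cell. To see this, take a circuit for $f$, start with $Y=A^m$, and visit its comparators in order. All earlier comparators are constant on $Y$, so the current one tests membership of a solution set $Z$ there. Keep $Y$ if $Y\subseteq Z$, and otherwise replace it by $Y\setminus Z$. At the end $Y$ is a cell on which all comparators are constant.

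There are at most $M=P(A^m)^{2k+1}$ pairs of a cell $Y$ and a polynomial function. A random $f$ agrees with a given pair with probability at most $2^{-|Y|}$. Hence some $f$ agrees with no pair having $|Y|>\log M$. By the previous paragraph, there is a cell with $|Y|\le\log M\le m^{O(1)}$.

While $|Y|>1$, choose a coordinate $i$ that is not constant on $Y$, and a least frequent value $a$ among those it takes. Remove from $Y$ the solution sets $\{x_i=a'\}$ for $a'\ne a$. Each such step at least halves $Y$ and leaves it nonempty. We end with $k+O(\log m)$ solution sets covering all but exactly one point. ∎

We will use Lemma 3 with two known covering theorems.

- **Alon and Füredi [1].** Covering all but exactly one point of $\{0,\dots,h\}^m\subseteq\mathbb R^m$ takes at least $hm$ affine hyperplanes.
- **Szegedy [12].** Covering all but exactly one element of an abelian group of order $\prod_p p^{\alpha_p}$ takes at least $\sum_p\alpha_p(p-1)$ cosets of subgroups.

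## 4 Circuits and Protocols

For upper bounds, we regard each view as a player who sees part of the input, and each comparator as one bit of communication. Some care is needed because $S$ may lack subtraction. We rely on Markov's theorem [7]: the negations of $\ell$ Boolean inputs can be computed with AND and OR gates and $\lceil\log(\ell+1)\rceil$ NOT gates.

**Lemma 4.** *Let $u$ be a tuple of $\ell$ wires and $\pi$ a view. After adding $O(\log(\ell+1))$ comparators, every property of $\pi(u)$ is equivalent to a polynomial equation in the available wires.*

*Proof.* By Lemma 1, it suffices to find a polynomial whose image under $\pi$ is the indicator of the property. If $\pi$ maps onto a field, interpolate the indicator and lift the coefficients.

If $\pi$ maps onto $\mathbb B$, lift Markov's circuit. Replace AND by multiplication, OR by addition, and NOT by
$$y\mapsto\mathsf{compare}(\mathsf{compare}(y^Ne,e),0).$$
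This gives wires $v_i$ with $\pi(v_i)=\neg\pi(u_i)$. Now lift a disjunctive normal form of the property. ∎

The next lemma adapts Fischer's method of negation through counting [4].

**Lemma 5.** *Let $b$ be a tuple of $\ell$ wires with values in $\{0,1\}$. After adding $O(\log(\ell+1))$ comparators, every $S$-valued function of $b$ is a polynomial in the available wires.*

*Proof.* Any view separates $0$ from $1$. After applying Lemma 4, we can therefore compute any property of $b$ with one comparator. Compute the binary digits of the number of ones in $b$, and their complements. Products of these give the indicator $w_k$ of the event that $b$ has exactly $k$ ones.

Writing $e_k$ for the elementary symmetric polynomial, put
$$\bar b_i=\sum_{k=0}^{\ell}w_k\,e_k(b_1,\dots,b_{i-1},b_{i+1},\dots,b_\ell).$$
If $b$ has $k$ ones, the displayed $e_k$ has exactly one nonzero monomial when $b_i=0$, and none when $b_i=1$. So $\bar b_i$ is the complement of $b_i$. Any function of $b$ is a linear combination of products of the $b_i$ and $\bar b_i$. ∎

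**Definition 3.** A **protocol** for $f:S^m\to S$ writes bits on a board, in rounds of fixed lengths. Each bit is the truth value of either a polynomial equation in the input $x$, or a property of $\pi(x)$ for some view $\pi$. In the latter case we say that $\pi$ *writes* the bit. The equation, view and property may depend on the board at the start of the round. The final board must determine $f(x)$.

**Proposition 1.** *If $f$ has a protocol with $O(1)$ rounds and $k=O(m)$ bits, then it has a circuit with $k+O(\log m)$ comparators.*

*Proof.* Apply Lemma 4 to $x$ for each of the finitely many views. Every question of the protocol is then an equation in the available wires.

Before each round, apply Lemma 5 to the board to obtain the indicator $\chi_\beta$ of each possible content $\beta$. If the question for a given position is $F_\beta=G_\beta$, its answer is
$$\mathsf{compare}\Big(\sum_\beta\chi_\beta F_\beta,\ \sum_\beta\chi_\beta G_\beta\Big).$$
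This sharing of one gate between branches is as in the connectors of [6]. A last application of Lemma 5 produces $f(x)$. ∎

**Corollary 1.** *Suppose that, for some view $\pi$, an unknown $s\in S$ is determined by $\pi(s)$ and the answers to at most $d$ polynomial equations in $s$, each chosen from the previous answers. Then $c_S(m)\le dm+O(\log m)$.*

*Proof.* Ask the equations about all coordinates in parallel, in $d$ rounds. Then $\pi$ writes $f(x)$. ∎

## 5 The Cost of Functional Completeness

We begin with the semirings for which the cost turns out to be linear but unusually small.

**Definition 4.** For basic $K$, the semiring $K^0$ is $K\cup\{\bot\}$, where the new zero $\bot$ satisfies $\bot+s=s$ and $\bot\cdot s=\bot$.

For example, $\mathbb B^0$ is the three-element chain with maximum and minimum. To state the cost of $K^0$, let
$$H(u,v)=(u+v)\log(u+v)-u\log u-v\log v,$$
with $0\log0=0$. For integers $\kappa\ge2$, put
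$$r_\kappa=\max_{\substack{u,v,w\ge0\\u+v+w=1}}\ \min\{H(u,v),\ H(v,w)+w\log(\kappa-1)\}.$$

**Proposition 2.** *Let $S=K^0$ with $|K|=\kappa$. Then $c_S(m)=r_\kappa m+O(\log m)$, and the lower bound holds for every $\Gamma$. Moreover $r_2=\log\varphi$, and $r_\kappa$ increases strictly with limit $1$.*

*Proof.* There are two views that together separate $S$. The view $\pi:S\to K$ fixes $K$ and sends $\bot$ to $0_K$. The view $\sigma:S\to\mathbb B$ sends $\bot$ to $0$ and all of $K$ to $1$.

Say that an input has *profile* $(m_0,m_1,m_2)$ if it has $m_0$ coordinates $\bot$, $m_1$ coordinates $0_K$, and $m_2$ others. On the set $X$ of inputs with this profile, the fibres of $\pi$ and of $\sigma$ have respective sizes
$$\binom{m_0+m_1}{m_1}\qquad\text{and}\qquad\binom{m_1+m_2}{m_1}(\kappa-1)^{m_2}.$$
Let $D$ be the maximum over all profiles of the smaller of these numbers. We have $\log\binom{a+b}{a}=H(a,b)+O(\log m)$ for $a+b\le m$. Also $H$ is homogeneous of degree one, and rounding its arguments changes it by $O(\log m)$. Hence $\log D=r_\kappa m+O(\log m)$.

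*Lower bound.* Apply Lemma 2 and (2) to a profile attaining $D$. This gives $c_S^\Gamma(m)\ge\log D-O(1)$.

*Upper bound.* We use the hashing method of interactive communication [8, 10]. First $\sigma$ writes $m_0$ and $\pi$ writes $m_2$, which reveals the profile. Call a view with the smaller fibres the *receiver*, and the other the *sender*. The receiver has at most $D$ candidates for what the sender sees.

Choose a random map $h$ from the sender's possible tuples to $\{1,\dots,D\}$. For a given tuple of the receiver and a given hash value, the probability that at least $t$ candidates have that value is at most $\binom Dt D^{-t}\le1/t!$. There are at most $q^{2m}$ such pairs. So for some $t=O(m)$ we can fix, for each profile, an $h$ that always leaves fewer than $t$ candidates.

The sender writes its hash value, in $\lceil\log D\rceil$ bits. Encode the remaining candidates as integers below $q^m$. The product of their pairwise differences has $O(m^3)$ prime factors, so they are distinct modulo some prime with $O(\log m)$ digits. The receiver writes such a prime, and the sender writes its residue. The receiver now knows $x$ and writes $f(x)$. Proposition 1 gives $c_S(m)\le\log D+O(\log m)$.

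*The constants.* For $\kappa=2$ we may assume $m_0\le m_2$ by symmetry. The smaller fibre then has size $\binom{m-m_2}{m_0}$, which is largest when $m_2=m_0$. Thus $D=\max_i\binom{m-i}{i}$. The sum of these binomial coefficients is a Fibonacci number of order $\varphi^m$, so $r_2=\log\varphi$.

Since $r_\kappa\ge r_2>0$, a maximiser has $u,v,w>0$. Hence $r_\kappa\le H(u,v)\le u+v<1$. Increasing $\kappa$ and then moving a little mass from $w$ to $u$ increases both terms of the minimum, so $r_{\kappa+1}>r_\kappa$. Finally, for $\kappa\ge3$ the choice $w=1/\log(\kappa-1)$ and $u=v$ gives $r_\kappa\ge1-1/\log(\kappa-1)$. ∎

The algebraic core of our argument is that all remaining semirings have a set of inputs on which polynomials are scarce.

**Lemma 6.** *Suppose that $S$ is neither basic nor of the form $K^0$. Then there is $A\subseteq S$ such that either*

1. *$|A|=2$ and $P(A^m)\le q^{m+1}$, or*
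2. *$|A|=4$ and $\log P(A^m)=O(2^m)$.*

*Proof.* Suppose first that $s^{N+1}\ne s$ for some $s$. Let $j\ge1$ be the largest exponent with $s^j\ne s^{j+N}$, and take $A=\{s^j,s^{j+N}\}$. Any product of $d\ge2$ elements of $A$ equals $s^{dj}$. So every polynomial has the form $a_0+\sum_i a_ix_i$ on $A^m$, and the first alternative holds.

Suppose next that $1+T\ne1$. Take $A=\{1,1+T\}$ and write $x_i=1+Ty_i$ with $y_i\in\{0,1\}$. By the identities (1), a monomial whose variables are indexed by $I$ equals $1+T\sum_{i\in I}y_i$. So every polynomial has the form $a_0+\sum_i a_iy_i$, and again the first alternative holds.

We may now assume that $s^{N+1}=s$ for all $s$ and that $1+T=1$. Multiplying the latter by $z$ gives $T=z$. Hence, for all $s$,
$$z+zs=z,\qquad s+zs=s. \tag{3}$$
We show that views separate $S$, using a decomposition of the kind studied in [2, 11].

Let $L=zS$, a semiring with unit $z$ and idempotent addition. For $u,v\in L$ we have $u+uv=u(z+v)=u$. In the additive order this gives $u\ge u^2\ge\dots\ge u^{N+1}=u$, so $u^2=u$. Thus $L$ is a bounded distributive lattice, and it embeds in a power of $\mathbb B$.

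Let $R=S+z$. By (3), $(s+z)(t+z)=st+z$, so $s\mapsto s+z$ is a homomorphism onto a semiring $R$ with zero $z$. Since $Ns+z=z$, this semiring is a ring. It satisfies $r^{N+1}=r$, so it is a possibly empty product of finite fields.

Suppose that $zs=zt$ and $s+z=t+z$. Multiplying the second equation by $s$ gives $s^2+zs=st+zs$. Since $zs=zs^2=zst$, the identities (3) reduce this to $s^2=st$. Symmetrically $st=t^2$, and so $s=s^{N+1}=t^{N+1}=t$. Thus $S$ embeds in $L\times R$, and its views separate its elements.

If $|E|\ge4$, let $A$ consist of four idempotents. Every view maps $A$ into $\{0,1\}$, so (2) gives the second alternative. It remains to rule out $|E|\le3$.

- If $z=0$, then $S=R$. A product of $j$ fields has $2^j$ idempotents, so $S$ is a field.
- If $z=1$, then $S=L=E$, so $S$ is $\mathbb B$ or $\mathbb B^0$.
- Otherwise $E=\{0,z,1\}$. For $s\ne0$ we have $s^N\in\{z,1\}$, so $zs=(zs)^N=z$ and $s=s+z\in R$. Also $0\notin R$, because $z(s+z)=z$. The only idempotents of $R$ are then $z$ and $1$. Hence $R$ is a field and $S=R^0$.

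Each case contradicts the hypothesis. ∎

**Theorem 1.** *Let $S$ be a finite commutative semiring.*

1. *If $S$ is a field, then $c_S(m)=0$.*
2. *If $S=\mathbb B$, then $c_S(m)=\log m+O(1)$.*
3. *If $S=K^0$ with $K$ basic, then $c_S(m)=r_{|K|}\,m+O(\log m)$.*
4. *In all other cases, $c_S(m)\ge m-\log m-O(1)$.*

*The lower bounds in items 3 and 4 hold for $c^\Gamma_S(m)$, for every finite set of tests $\Gamma$.*

*Proof.* The first two items are known. Item 1 is polynomial interpolation. The upper bound in item 2 is Markov's theorem, since $\mathsf{compare}(x,0)$ is negation. For the lower bound, by [5] a function that falls from $1$ to $0$ a total of $d$ times along an increasing chain needs $\log(d+1)-O(1)$ gates from any fixed finite set of non-monotone gates. Parity has $d=\lfloor m/2\rfloor$.

Item 3 is Proposition 2. Item 4 follows by applying Lemma 2 to the set $A^m$ from Lemma 6. ∎

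**Corollary 2.** *If $S$ is not basic, then $c_S^\Gamma(m)\ge m\log\varphi-O(\log m)$ for every $\Gamma$. Comparators attain this bound for exactly two semirings, $\mathbb B^0$ and $\mathbb Z_2^0$.*

*Remark 2.* The extension theorem of [13] allows new generators other than tests. Any operation $g:S^r\to S$ is a linear combination of the $q$ tests "$g=s$". So over a semiring that is not basic, every finite set of new generators must be used $\Omega(m)$ times for some function. This holds however their reverse derivatives are chosen.

We now turn to the most expensive semirings of a given size.

**Theorem 2.** *Let $q\ge5$. Every $S$ with $q$ elements satisfies $c_S(m)\le(q-3)m+O(\log m)$, and some such $S$ satisfies $c_S(m)\ge(q-3)m-O(\log m)$.*

*Proof.* The upper bound is Corollary 1 with $d=q-3$. The equations to ask are found by a case analysis, which we give in Appendix A.

For the lower bound, take a set $A$ of $q-2$ elements, one of which is called $\infty$, and let $S=\{0,1\}\sqcup A$. Let $0$ and $1$ be the zero and the unit. Define the sum of any two nonzero elements, and the product of any two elements of $A$, to be $\infty$. Both operations are associative and commutative. The law $a(b+c)=ab+ac$ is immediate if a variable is $0$, and otherwise both sides are $\infty$.

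On $A^m$, a polynomial with two or more nonzero terms is constantly $\infty$. A single term is a constant or a variable. Hence $P(A^m)\le q+m$, and every proper nonempty solution set has the form $\{x_i=a\}$ or $\{x_i=x_j\}$. When $A$ is identified with $\{0,\dots,q-3\}$, these sets are cut out by hyperplanes. By the Alon–Füredi theorem, Lemma 3 applies with $\rho=q-3$. ∎

## 6 Comparators in Machine Learning: Case Studies

Wilson and Zanasi suggest treating the semiring as a design choice. We examine what their two families of finite examples cost.

*Saturating Arithmetic.* The semiring $\mathsf{Sat}_n$ is $\{0,\dots,n-1\}$, with sums and products truncated at $n-1$.

**Proposition 3.** *For $n\ge3$,*
$$m\log(n-1)-O(\log m)\le c_{\mathsf{Sat}_n}(m)\le m\lceil\log(n-1)\rceil+O(\log m).$$

*Proof.* Let $X=\{1,\dots,n-1\}^m$. Write a polynomial as a sum of monomials with coefficient $1$, allowing repetitions. With $n-1$ or more summands it is constantly $n-1$ on $X$. Since $s^n=s^{n+1}$, there are at most $(n+1)^m$ monomial functions. Thus $\log P(X)=O(m)$, and Lemma 2 gives the lower bound.

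For the upper bound, use the view onto $\mathbb B$ that records whether $s\ne0$. The equation $s+(n-1-t)=n-1$ says that $s\ge t$. Binary search finds $\max(s,1)$ with $\lceil\log(n-1)\rceil$ such equations, and Corollary 1 applies. ∎

*Modular Arithmetic.* Here the cost depends on the factorisation of the modulus.

**Proposition 4.** *Let $n=\prod_{p\mid n}p^{k_p}$ have largest prime factor $p_*$, and put*
$$\lambda=\max\Big\{\log\frac n{p_*},\ \sum_{p\mid n}\Big\lfloor\frac{k_p}2\Big\rfloor(p-1)\Big\},\qquad \mu=\sum_{p\mid n,\ p\ne p_*}\log p+\sum_{p\mid n}(k_p-1)(p-1).$$
*Then $\lambda m-O(\log m)\le c_{\mathbb Z_n}(m)\le\mu m+O(\log m)$. We always have $\mu\le3\lambda$. We have $\mu=\lambda$ when the odd part of $n$ is squarefree, and when $n$ is the square of a prime.*

*Proof.* Modulo $p^{k_p}$, a polynomial restricted to a residue class $a+p\mathbb Z^m$ has degree less than $k_p$ in $x-a$. Hence $\log P(\mathbb Z_n^m)\le p_*^m\,m^{O(1)}$, and Lemma 2 gives the first term of $\lambda$.

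For the second term, let $A$ be the ideal generated by $\prod p^{\lceil k_p/2\rceil}$. It has $\prod p^{\lfloor k_p/2\rfloor}$ elements, and the product of any two of them is zero. So polynomials are affine on $A^m$, and nonempty solution sets are cosets. Apply Lemma 3 with Szegedy's theorem.

For the upper bound, consider $t_p=s-s^{p^{k_p}}$. It is divisible by $p$, and $s^{p^{k_p}}$ modulo $p^{k_p}$ depends only on $s$ modulo $p$. For $1\le j<k_p$, once $t_p$ is known modulo $p^j$, it can be found modulo $p^{j+1}$ with $p-1$ equations of the form $(n/p^{j+1})(t_p-a)=0$.

Do this for all coordinates in parallel. Then, for each $p\ne p_*$, let the view modulo $p$ write its whole tuple in $\lceil m\log p\rceil$ bits. The view modulo $p_*$ can now recover $x$ and write $f(x)$, so Proposition 1 applies.

The inequality $\mu\le3\lambda$ follows from $k_p-1\le2\lfloor k_p/2\rfloor$. The cases of equality follow by substitution. ∎

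*Example 1.* Semirings of almost the same size can have very different costs. Up to $O(\log m)$, we obtain the following.

| Semiring | Comparators for $m$ inputs |
|---|---|
| $\mathbb Z_{257}$ | $0$ |
| $\mathbb Z_{255}$ | $m\log15$ |
| $\mathbb Z_{256}$ | $7m$ |
| $\mathsf{Sat}_{256}$ | between $7.99m$ and $8m$ |
| $\mathsf{Sat}_{257}$ | $8m$ |
| $\mathbb Z_{289}$ | $16m$ |

Both $\mathbb Z_4$ and $\mathsf{Sat}_3$ cost $m+O(\log m)$, so the constant in item 4 of Theorem 1 is also optimal.

## 7 Conclusions and Future Work

We have shown that the lookup table of [13] uses an optimal number of comparators up to a constant factor, except over fields and $\mathbb B$. We found the least linear cost over all finite commutative semirings, and the greatest for each size $q\ge5$.

Our bounds do not determine the leading constant for every semiring: $\mathsf{Sat}_4$ and $\mathbb Z_{27}$ are small open cases. The hard functions come from counting, and it would be useful to have explicit ones with the same constants. Finally, our upper bounds use unrestricted arithmetic, which leaves open the trade-off between comparators and total circuit size.

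## A The Upper Bound in Theorem 2

**Lemma 7.** *If $q\ge5$, the hypothesis of Corollary 1 holds with $d=q-3$.*

*Proof.* Fix a view $\pi:S\to K$. If $s$ is known to lie in $U\subseteq S$, then $|U|-|\pi(U)|$ equations of the form $s=u$ suffice: leave out one element of $U$ from each fibre that $U$ meets. Taking $U=S$ settles the case $|K|\ge3$, so assume $|K|=2$.

Call a nonempty set *easy* if it has at most $q-3$ elements, or if it has $q-2$ elements and meets both fibres. An easy set needs at most $q-4$ equations. It therefore suffices to find a first equation whose solution set and complement are both easy.

If both fibres have at least three elements, use the equation of Lemma 1. Otherwise one fibre $A$ has at least $q-2\ge3$ elements. In that case any equation whose solution set is a two-element subset of $A$ will do. We distinguish three cases.

*Case $3\le|E|\le q-2$.* Use $s^2=s$. The set $E$ contains $0$ and $1$, so it meets both fibres. Its complement has at most $q-3$ elements.

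*Case $|E|\ge q-1$.* If $A$ contains a non-idempotent $b$, then $b$ is the only one in $S$. The equation $s^N=b^N$ then has solution set $\{b,b^N\}\subseteq A$. Otherwise $A\subseteq E$, and we order $A$ by $a\le a'$ when $aa'=a$.

- If $A=\pi^{-1}(1)$, take $a$ maximal in $A\setminus\{1\}$. Every solution of $sa=a$ lies in $A$, so the solution set is $\{a,1\}$.
- If $A=\pi^{-1}(0)$, take $a$ minimal in $A\setminus\{0\}$. Every solution of $sa=s$ lies in $A$, so the solution set is $\{0,a\}$.

*Case $E=\{0,1\}$.* If $z=0$, then $S$ is a ring and both fibres have size $q/2>2$, a situation already treated. So $z=1$, and addition is idempotent. By (1), $T$ is the greatest element of the additive order and lies in $E$. Hence $T=1$.

Every $s\ne1$ now satisfies $s^N\le s<1$, so $s^N=0$ and $\pi(s)=0$. Thus $A=S\setminus\{1\}$. Take a minimal nonzero $a$ in the additive order. The equation $s+a=a$ has solution set $\{0,a\}\subseteq A$. ∎
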